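# TABULAR TD DESCENT FOLLOWS FROM THE SIGNED BELLMAN ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tabular temporal-difference (TD) learning was recently shown to have a global measure of progress: each nonzero expected one-state update lowers the stationary-weighted absolute Bellman error. Existing proofs compute the Bellman errors after the update and bound them by the triangle inequality. In this paper, we prove the theorem at full strength without either step. The weighted *signed* Bellman error changes by exactly the amount in the theorem, and the rest of the absolute error cannot grow, because an update never passes its own target. The argument also gives the exact decrease and a linear-programming interpretation. We then replace the long proof of the accompanying finite-sample bound by two short inductions, which also reduce its noise term by a factor of $\sqrt{1+\gamma}$.

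## 1 INTRODUCTION

Temporal-difference (TD) learning (Sutton 1988) evaluates a policy by moving each state's estimate toward a target formed from the estimates of its successors. Changing one estimate also changes the targets of other states, so it is not obvious that a single update makes overall progress.

Sharifnassab & Sutton (2026) showed that an expected tabular update does. Their measure of progress is

$$BE_1(v)\stackrel{\text{def}}{=}\sum_s d_\pi(s)\,|\delta_v(s)|, \tag{1}$$

where $\delta_v(s)$ is the Bellman error of the estimates $v$ at state $s$, and $d_\pi$ is the stationary distribution. Their main theorem guarantees a decrease of at least $\alpha(1-\gamma)d_\pi(s)|\delta_v(s)|$ when $s$ is updated with step size $\alpha\in(0,1]$ and the discount is $\gamma$. They give a direct proof and two shorter derivations. All three follow the update into the Bellman errors of the predecessor states and add up the possible damage.

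Our main contribution is a proof that needs no such accounting (Section 3). We write $BE_1$ as an affine function of $v$ plus a penalty on estimates that exceed their targets. An upward update lowers the affine part by exactly the claimed amount and does not raise the penalty. Downward updates are symmetric. The same split ties TD to the linear program for policy evaluation (Section 4).

We also simplify the second theorem of that paper, a finite-sample bound for sampled TD (Section 5). Its original proof takes two lemmas and some forty numbered displays. Ours writes down a bound for each of the two sources of error and checks that one update preserves it.

Both theorems are due to Sharifnassab & Sutton. What we add is the two proofs and the refinements they give. Neither proof relies on a cited result.

## 2 Background and Notation

A fixed policy $\pi$ induces a Markov reward process on a finite set $\mathcal S$, with transition matrix $P(s,s')=p(s'|s)$, mean reward vector $r$, and discount $\gamma\in[0,1)$. As in the original paper, the chain is ergodic. We use only that it has a strictly positive distribution $d_\pi$ with

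$$d_\pi^\top P=d_\pi^\top. \tag{2}$$

For estimates $v\in\mathbb R^{|\mathcal S|}$, the vectors of *targets* and *Bellman errors* are

$$Tv\stackrel{\text{def}}{=}r+\gamma Pv,\qquad \delta_v\stackrel{\text{def}}{=}Tv-v. \tag{3}$$

The true value function $v_\pi$ is the unique fixed point of $T$. We write $x^+=\max\{x,0\}$, and $\mathbf 1_s$ for the indicator vector of $s$. Inequalities, absolute values, positive parts, powers and roots of vectors are componentwise.

**Asynchronous expected TD.** The update at state $s$ moves that estimate a fraction $\alpha$ of the way to its target:

$$v'=v+\alpha\,\delta_v(s)\,\mathbf 1_s. \tag{4}$$

## 3 Descent from the Signed Bellman Error

In this section we prove the descent theorem by separating $BE_1$ into the signed error $d_\pi^\top\delta_v$ and a remainder. Stationarity determines the first, and monotonicity of the targets controls the second.

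**Theorem 1** (Strict Descent; Sharifnassab & Sutton 2026, Theorem 1)**.** *For all $v$, $s\in\mathcal S$ and $\alpha\in(0,1]$, the update* (4) *satisfies*

$$BE_1(v')\le BE_1(v)-\alpha(1-\gamma)\,d_\pi(s)\,|\delta_v(s)|. \tag{5}$$

*In particular, $BE_1(v')<BE_1(v)$ if $\delta_v(s)\ne0$.*

*Proof.* Negating $r$ and $v$ negates $v'$ and all Bellman errors, so we may assume $\delta_v(s)\ge0$. By $|x|=x+2(-x)^+$ and (2), every vector $u$ satisfies

$$BE_1(u)=\Big[d_\pi^\top r-(1-\gamma)\,d_\pi^\top u\Big]+2\,d_\pi^\top(u-Tu)^+. \tag{6}$$

From $u=v$ to $u=v'$, the bracket falls by exactly $\alpha(1-\gamma)d_\pi(s)\delta_v(s)$. The last term does not rise:

$$(v'-Tv')^+\le(v'-Tv)^+=(v-Tv)^+,$$

because no target falls ($v'\ge v$), and the one estimate that moves stays at or below its old target ($\alpha\le1$). □

For comparison, the shortest earlier proof we know is in the remark after Theorem 1 in the arXiv version of Sharifnassab & Sutton (2026). It has four steps:

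1. Derive $\delta_{v'}=M\delta_v$, where $M=I+\alpha(\gamma P-I)\mathbf 1_s\mathbf 1_s^\top$.
2. Check that $M$ is entrywise nonnegative.
3. Bound $|M\delta_v|\le M|\delta_v|$.
4. Compute $d_\pi^\top M$.

That proof is already brief, so our saving is in what must be computed more than in printed length. We need no formula for the new Bellman errors, no update matrix, and no triangle inequality. The constant in (5) is simply read from the coefficient of $u(s)$ in the bracket of (6).

## 4 A Linear-Programming Interpretation of Expected TD

The two terms of (6) have a familiar meaning. From (3),

$$v_\pi-v=(I-\gamma P)^{-1}\delta_v,\qquad (I-\gamma P)^{-1}=\sum_{j\ge0}\gamma^jP^j\ge0. \tag{7}$$

Hence $v\le Tv$ implies $v\le v_\pi$, and $v_\pi$ solves the classical linear program

$$\text{maximize }\ (1-\gamma)\,d_\pi^\top v\quad\text{subject to }\ v\le Tv. \tag{8}$$

By (6), $BE_1$ is a constant, minus this objective, plus twice the weighted constraint violation. An upward TD update improves the objective and worsens no violation. A downward update does the same for the mirror program, which minimizes subject to $v\ge Tv$. Any slack in (5) therefore comes from violations that the update repairs, as the next corollary makes precise.

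**Corollary 1** (Exact Decrease)**.** *In the setting of Theorem 1, let $h=\alpha|\delta_v(s)|$. Then*

$$BE_1(v)-BE_1(v')=(1-\gamma)d_\pi(s)\,h+2\sum_{s':\,\delta_v(s')\delta_v(s)<0}d_\pi(s')\min\big\{|\delta_v(s')|,\ \gamma\,p(s|s')\,h\big\}. \tag{9}$$

*Proof.* Both sides vanish if $\delta_v(s)=0$, so by symmetry assume $\delta_v(s)>0$. The bracket in (6) supplies the first term. By the proof of Theorem 1, a state with no violation acquires none. A state $s'$ with $\delta_v(s')<0$ keeps its estimate while its target rises by $\gamma p(s|s')h$. Its violation therefore falls by the stated minimum. □

For $\gamma>0$, it follows that (5) is an equality exactly when no predecessor of $s$ has a Bellman error of the opposite sign.

## 5 Finite-Sample Guarantees by Induction

We now turn to sampled TD. At step $t$, a state $s_t$ is drawn from a distribution $\mu$ with $\mu_{\min}=\min_s\mu(s)>0$. Conditionally on $s_t$, we draw $m\ge1$ independent reward–successor pairs $(r_{t,i},s'_{t,i})$ from the process. The state and these pairs form *batch $t$*, and the batches are mutually independent. From a fixed $v_0$, with a constant $\alpha\in(0,1]$, the iterates are

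$$v_{t+1}=v_t+\frac{\alpha}{m}\sum_{i=1}^m\big(r_{t,i}+\gamma v_t(s'_{t,i})-v_t(s_t)\big)\mathbf 1_{s_t}. \tag{10}$$

The noise is measured by the following quantities, which are assumed finite:

$$\omega^2(s)=\mathbb E\Big[\big(r_{t,1}+\gamma v_\pi(s'_{t,1})-v_\pi(s)\big)^2\,\Big|\,s_t=s\Big],\qquad \bar\omega^2=d_\pi^\top\omega^2. \tag{11}$$

Let $\|x\|_{1,d_\pi}=d_\pi^\top|x|$.

**Theorem 2** (Finite-Sample Bound)**.** *The iterates* (10) *satisfy, for all $t\ge0$,*

$$\mathbb E\|v_t-v_\pi\|_{1,d_\pi}\le\big(1-\alpha(1-\gamma)\mu_{\min}\big)^t\,\frac{BE_1(v_0)}{1-\gamma}+\bar\omega\sqrt{\frac{\alpha}{(1-\gamma^2)\,m}}. \tag{12}$$

Appendix A contains the complete proof. Theorem 2 of Sharifnassab & Sutton (2026) makes the same assumptions and has $1-\gamma$ in place of $1-\gamma^2$. Since $1-\gamma^2\ge1-\gamma$, our bound implies theirs, and with it their sample-complexity corollary.

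Like the original proof, ours splits the error into a part due to initialization and a part due to noise. The original then unrolls the recursion into products of random matrices, shows that contributions from different times are uncorrelated, and sums their variances with a cumulative-descent lemma. We look at one step only. The noise part has mean zero, so its second moment is bounded by a mean TD recursion with discount $\gamma^2$ and reward $\alpha\omega^2/m$. That recursion is monotone, so it stays below its fixed point if it starts there. For the initialization part, we compare with a process in which every state is updated at the slowest rate $\alpha\mu_{\min}$. Both bounds are power series in $P$, and averaging them against $d_\pi$ replaces $P$ by $1$.

## 6 Related Works

The closest work is Sharifnassab & Sutton (2026), from which we take the setting and both theorems. Our appendix also keeps their error recursion, its standard split into initialization and noise, and their initial comparison vector $(I-\gamma P)^{-1}|\delta_{v_0}|$. Their convergence and trust-region corollaries follow from Theorem 1 as they did before, so we do not repeat them.

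Descent of an $\ell_1$ residual has a longer history in numerical linear algebra. Frommer & Szyld (2023, Eq. (24)) prove a weighted one-coordinate inequality by the triangle inequality. Sharifnassab & Sutton point out that it specializes to (5), and they relate their matrix proof to copositive Lyapunov functions (Mason & Shorten 2007). The triangle-inequality argument can also be written with norms, starting from $\delta_{v+w}=(\delta_v-w)+\gamma Pw$, in the spirit of McSherry's (2005) analysis of PageRank updates. Diffusion methods for PageRank track the total mass of a nonnegative residual (e.g., see Hong, Huynh & Mathieu 2015). This is the case of (6) in which the penalty vanishes. Our proof observes that the same mass count suffices for residuals of mixed sign.

The program (8) and the monotonicity of $T$ are classical (e.g., see Manne 1960; Puterman 1994). Penalizing weighted violations of the Bellman constraints is the idea of the smoothed linear program of Desai, Farias & Moallemi (2012), and the right side of (6) is an objective of that kind. We use it to analyze a single TD step.

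Componentwise second-moment recursions also have precedents. Sobel (1982) showed that the variance of the return solves a Bellman equation with discount $\gamma^2$. Entrywise recursions for squared iterates appear in the analysis of synchronous TD (e.g., see Chen et al. 2026, Lemma 4.4). Pan & Schölkopf (2026, Lemma 2) use a variance recursion with squared discount to compare phased TD with Monte Carlo estimation. Our noise bound applies this kind of reasoning to the centered part of the asynchronous iterate. Li et al. (2024) and Peng (2026) control the stronger criterion of maximum error with high probability, for bounded rewards, under synchronous and trajectory sampling respectively. We do not improve on those guarantees.

## 7 Discussion

The descent of $BE_1$ can look like a close contest between a gain at the updated state and losses at its predecessors. Identity (6) settles that contest before any update is made: stationarity fixes the slope of the signed error, and it remains only to see that the update does not pass its target. The finite-sample bound rests on the same monotonicity and does not need the descent theorem at all.

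Our scope is that of the original theorems: tabular prediction, with independent batches in the sampled case. With function approximation, an update can raise some estimates and lower others, which breaks the proof of Theorem 1. Along a single trajectory, the current error is not independent of the next sample, which breaks the proof of Theorem 2.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## APPENDIX

## A Proof of the Finite-Sample Bound

We first record the effect of one sampled update, and then carry out the two inductions.

### A.1 One sampled update

Let $D=\alpha\operatorname{diag}(\mu)$. For $k\in\{1,2\}$, define

$$A_k\stackrel{\text{def}}{=}I-D(I-\gamma^kP)=(I-D)+\gamma^kDP.$$

These matrices are entrywise nonnegative, so they preserve inequalities between vectors.

Let $U_t$ be the update (10) with the rewards set to zero. It is the linear map that replaces $x(s_t)$ by

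$$(1-\alpha)\,x(s_t)+\frac\alpha m\sum_{i=1}^m\gamma\,x(s'_{t,i})$$

and keeps the other components. The new value is a convex combination of $x(s_t)$ and the numbers $\gamma x(s'_{t,i})$. Let $x$ be square-integrable and independent of batch $t$. Averaging over the batch, and using convexity of $|\cdot|^k$ for the inequality, gives

$$\mathbb E[U_tx]=A_1\,\mathbb E[x],\qquad \mathbb E|U_tx|^k\le A_k\,\mathbb E|x|^k\quad(k=1,2). \tag{A.1}$$

Let $\eta_t$ be the increment that (10) would make at the true values:

$$\eta_t=\frac\alpha m\sum_{i=1}^m\big(r_{t,i}+\gamma v_\pi(s'_{t,i})-v_\pi(s_t)\big)\mathbf 1_{s_t}.$$

Given $s_t$, the summands are independent, and they are centered because $Tv_\pi=v_\pi$. Hence

$$\mathbb E[\eta_t]=0,\qquad \mathbb E[\eta_t^2]=\frac\alpha m\,D\,\omega^2. \tag{A.2}$$

By (10), $v_{t+1}-v_\pi=U_t(v_t-v_\pi)+\eta_t$. Thus $v_t-v_\pi=y_t+z_t$, where

$$y_0=v_0-v_\pi,\quad y_{t+1}=U_ty_t;\qquad\quad z_0=0,\quad z_{t+1}=U_tz_t+\eta_t.$$

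Both $y_t$ and $z_t$ depend only on the batches before $t$. They are square-integrable because each $U_t$ has bounded entries. So (A.1) applies to both.

### A.2 Proof of Theorem 2

*Initialization term.* Let $\beta=\alpha\mu_{\min}$ and $C=I-\beta(I-\gamma P)$, a nonnegative matrix. We claim that

$$\mathbb E|y_t|\le b_t\stackrel{\text{def}}{=}C^t(I-\gamma P)^{-1}|\delta_{v_0}|.$$

For $t=0$ this follows from (7). Since $C$ commutes with $P$, we have $(I-\gamma P)b_t=C^t|\delta_{v_0}|\ge0$. The induction step then follows from (A.1) and $D\ge\beta I$:

$$\mathbb E|y_{t+1}|\le A_1b_t=b_t-D(I-\gamma P)b_t\le b_t-\beta(I-\gamma P)b_t=b_{t+1}. \tag{A.3}$$

*Sampling term.* By (A.1) and (A.2), $\mathbb E[z_t]=0$ for all $t$. We claim that

$$\mathbb E[z_t^2]\le c\stackrel{\text{def}}{=}\frac\alpha m\,(I-\gamma^2P)^{-1}\omega^2.$$

For $t=0$ this holds because $c\ge0$. Conditioning on batch $t$ fixes $U_t$ and $\eta_t$ and leaves $z_t$ centered. The cross term in $(U_tz_t+\eta_t)^2$ therefore has mean zero, even though $U_t$ and $\eta_t$ share samples. The induction step is

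$$\mathbb E[z_{t+1}^2]=\mathbb E[(U_tz_t)^2]+\mathbb E[\eta_t^2]\le c-D(I-\gamma^2P)c+\frac\alpha mD\,\omega^2=c. \tag{A.4}$$

*Combining the terms.* The two claims give $\mathbb E|v_t-v_\pi|\le b_t+\sqrt c$ at every state. By (2),

$$d_\pi^\top b_t=\big(1-\beta(1-\gamma)\big)^t\,\frac{BE_1(v_0)}{1-\gamma},\qquad d_\pi^\top c=\frac{\alpha\,\bar\omega^2}{(1-\gamma^2)\,m}.$$

Concavity of the square root gives $d_\pi^\top\sqrt c\le\sqrt{d_\pi^\top c}$, and (12) follows. □
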